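# Planar Angle-Constrained Formation Control under Switching Directed Sensing Graphs: An Obstruction for Time-Invariant Laws and a Clocked Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed Leader-First Follower (LFF) sensing graph, an angle-constrained formation can be stabilized globally without a common orientation or wireless communication. We study the planar problem when the graph switches, the two leaders are at rest, and each follower knows only its own current neighbors. We first show that the switching theorem for consensus has no time-invariant counterpart here. If the target contains sufficiently many disjoint nondegenerate triples, then no locally Lipschitz time-invariant law, of any finite order, stabilizes it under arbitrarily fast switching among LFF graphs. This excludes both local asymptotic stability and global convergence with ultimately bounded controller states. We then construct a law that uses a common clock and reaches any target with distinct points in finite time, with a linear disturbance bound. It requires a rank condition on the edges accumulated over windows of known length, which holds under arbitrary LFF switching. For signals with a dwell time, the condition is also necessary for any law that can keep the formation at rest and converges uniformly in the initial time.

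## 1. INTRODUCTION

Robots that rely on onboard sensors lose and regain neighbors as they move. For consensus this causes no difficulty. One linear time-invariant law converges whenever the directed edges accumulated over each window of some fixed length form a rooted graph, however fast the graph switches [1]; see also [2]. The same holds for displacement-based formation control, which needs a common orientation and a prescribed scale.

Angle constraints remove both requirements. In [3], [4], the authors developed angle rigidity and used it for formation stabilization. In [5], Li, Shen, Jing and Song obtained global exponential convergence on directed LFF graphs, where each follower senses two of its predecessors. In [6], the authors treated 2-rooted directed graphs and generic targets by complex Laplacians. More recent work covers acyclic graphs in space [7] and, with communication, undirected trees [8]. In all these results the graph is fixed.

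The results that we know for switching graphs use additional resources. In [9], the gains are designed from global information and a dwell time. In [10], the target satisfies a convexity assumption. In [11], the agents communicate in both directions. In [12], the gains are designed jointly for a given list of topologies. This leaves open whether the fixed hierarchy of [5] can be dropped when an agent has nothing but its own measurements.

The contributions of this paper answer this question in the plane, for stationary leaders.

1. **Time-invariant laws fail (Theorem 1).** For every target with enough nondegenerate triples, no locally Lipschitz time-invariant law is stabilizing under arbitrarily fast switching, even if the graph is an LFF graph at every instant. The law may be nonlinear, tailored to each agent, and of any finite order.
2. **A clocked law succeeds (Theorem 2).** For every target with distinct points, one law converges within $2n^3+1$ windows if the edges accumulated in each window satisfy a rank condition. The agents share a clock and know the window parameters, but not the graph.
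3. **The condition is exact (Theorem 3).** For signals with a dwell time, it is necessary for all laws that have rest states and converge uniformly in the initial time.

The use of degree theory against time-invariant feedback, and of time variation as a remedy, follows [13], [14]. The obstruction here has a different source: every admissible law allows the followers to be wired into an arithmetic circuit that sustains a wrong shape. The clocked law passes information through motion, a classical idea in decentralized control [15], [16], and uses the counting argument for flooding in dynamic networks [17]. Its particular difficulty is that all signals must vanish at the target, so a motionless agent cannot report whom it senses.

*Notations:* The plane is identified with $\mathbb C$, and $\mathrm i$ is the imaginary unit. For a vector or table, $\|\cdot\|$ is the largest modulus of an entry. A continuum is a nonempty compact connected set.

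## 2. Problem Formulation

### 2.1 Graph-Related Notions

There are $n\ge3$ agents. Agents 1 and 2 do not move under the shape controller of [5], and we call both of them leaders. The others are followers. An edge $(k,j)$ means that follower $k$ senses agent $j$, and $\mathcal N_k$ is the neighbor set of $k$. Edges out of the leaders are ignored. Let $\mathcal R_k$ be the set of followers reachable from $k$ by directed paths, including $k$.

An *LFF graph* is an acyclic graph in which every follower has exactly two neighbors. These are the graphs of [5], with the followers in any order.

A *signal* is a measurable map $t\mapsto\mathcal G(t)$. It is an *LFF signal* if every $\mathcal G(t)$ is an LFF graph. For an interval $I$ and $\tau>0$, the graph $\mathcal G_\tau(I)$ consists of the edges present for a total time of at least $\tau$ during $I$.

### 2.2 Agent Dynamics and Sensing Capability

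The followers obey $\dot p_k=u_k$, with $p_k,u_k\in\mathbb C$. Follower $k$ knows the labels of its current neighbors. It measures their relative positions in its own frame, which differs from the global frame by an unknown constant rotation. It receives no other information about the graph. The target $p^*\in\mathbb C^n$ is known when the law is designed.

**Assumption 1.** The points $p_k^*$ are distinct. The leaders are at rest at distinct positions.

The leaders select one similar copy of the target, and hence the errors $e_k$:
$$c=\frac{p_2-p_1}{p_2^*-p_1^*},\qquad p_k^\dagger=p_1+c\,(p_k^*-p_1^*),\qquad e_k=p_k-p_k^\dagger .$$

The negative result needs a geometric notion. Fix an agent $o$, called the *pivot*, and put $q_k=1/(p_k^*-p_o^*)$ for $k\ne o$. For $\alpha\in(0,\pi/3)$, a triple of followers $i,j,k\ne o$ is *$\alpha$-fat* if all angles of the triangle $q_iq_jq_k$ exceed $\alpha$.

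**Remark 1.** Fatness persists under small changes of the target. A small triangle far from the pivot is barely distorted by $p^*\mapsto q$. Hence large square patches of a square or triangular lattice contain many disjoint $\pi/6$-fat triples. So do $n$ independent points drawn from a density, with probability tending to one as $n\to\infty$. A target that lies on one line or circle has none.

### 2.3 Problem Statement

In a *time-invariant law*, follower $k$ has a state $s_k=(p_k,x_k)\in\mathbb C\times\mathbb R^{n_k}$, with $n_k\ge0$, and
$$\dot s_k=F_k^{\mathcal N_k(t)}\big(s_k,(p_j)_{j\in\mathcal N_k(t)}\big),\tag{1}$$
where each $F_k^{\mathcal N}$ is locally Lipschitz. This form even allows absolute positions. The closed-loop state consists of the leader positions and all $s_k$. We call (1) *stabilizing under LFF switching* if it has at least one of the following properties.

- **(L)** There are a state $s^\circ$ with $e=0$ and an open neighborhood $\mathcal U$ of it such that, under every LFF signal, all solutions from $\mathcal U$ satisfy $e(t)\to0$. With the leaders placed as in $s^\circ$, these solutions converge to $s^\circ$, and $s^\circ$ is a Lyapunov stable equilibrium for every fixed LFF graph.
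- **(G)** Under every LFF signal, all solutions satisfy $e(t)\to0$. For some placement of the leaders, there is one bounded set in which all these solutions eventually stay.

*Problem 1:* (Time-Invariant Control) Decide whether some law (1) is stabilizing under LFF switching.

*Problem 2:* (Graph Condition) Allowing a common clock, determine the signals under which the followers can be brought to rest at $p^\dagger$.

## 3. Angle-Constrained Formation Control under Switching Graphs

### 3.1 Angle Constraints and Anchored Graphs

Agents $i,j,k$ lie on a similar copy of the target exactly when
$$p_k=wp_i+(1-w)p_j,\qquad w=\frac{p_k^*-p_j^*}{p_i^*-p_j^*},\tag{2}$$
provided $p_i\ne p_j$. This is the angle-induced linear constraint used in [5].

Let $\xi_k=(e_k,d_k)\in\mathbb C^2$, with $\xi_1=\xi_2=0$, and define
$$y_{kj}(\xi)=e_j-e_k-d_k(p_j^*-p_k^*).\tag{3}$$
The numbers $y_{kj}(\xi)$, $j\in\mathcal N_k$, all vanish exactly when $k$ and its neighbors lie on a copy of the target with factor $c+d_k$.

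A graph is *anchored* if, for every follower $k$, the equations $y_{mj}(\xi)=0$ on all edges $(m,j)$ with $m\in\mathcal R_k$ imply $\xi_k=0$. Adding edges preserves this rank condition. Since there are finitely many graphs, there is $\Gamma\ge1$, depending only on $p^*$, such that every anchored graph satisfies
$$\|\xi_k\|\le\Gamma\max\{|y_{mj}(\xi)|: m\in\mathcal R_k,\ j\in\mathcal N_m\}\quad\text{for all }\xi .\tag{4}$$
A signal is *$(\tau,T)$-anchored* if $\mathcal G_\tau([t,t+T])$ is anchored for all $t\ge0$.

**Lemma 1.** *Under Assumption 1, the following statements hold.*

*(i) Every LFF graph is anchored.*

*(ii) Every LFF signal is $(T/n^3,T)$-anchored for every $T>0$.*

*(iii) For generic $p^*$, every 2-rooted graph is anchored. Here 2-rooted means that each follower still reaches a leader after any one other agent is deleted.*

*Proof:* (i) If $k$ senses $i,j$ and $e_i=e_j=0$, then $y_{ki}=y_{kj}=0$ gives $d_k=e_k=0$. Apply this to $\mathcal R_k$ in the acyclic order.

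(ii) Let $A$ be a proper subset of the agents that contains the leaders. At each time, the first agent outside $A$ in the current order has both neighbors in $A$. There are fewer than $n^3$ choices of this agent and its neighbors, so one choice occurs for a total time of at least $T/n^3$ in the window. Add that agent to $A$ and repeat, starting from $A=\{1,2\}$. This builds an LFF subgraph of the accumulated graph.

(iii) By [6], there is a complex Laplacian $L$ of the graph whose kernel is spanned by $\mathbf 1$ and $p^*$. Its leader rows are zero, so its follower block is nonsingular. That block is block triangular, with a diagonal block indexed by $\mathcal R_k$, which is therefore nonsingular too. The equations $y_{mj}=0$ give $(Le)_m=d_m(Lp^*)_m=0$ for $m\in\mathcal R_k$. Thus $e=0$ on $\mathcal R_k$, and then $d_k=0$. ∎

### 3.2 An Obstruction for Time-Invariant Laws

We use three known results.

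- **(T1) Infinite-time relaxation [18].** Let $\bar s$ be a zero of a convex combination of finitely many locally Lipschitz vector fields. Then, under some measurable switching among these fields, a solution converges to $\bar s$. Its initial state can be taken arbitrarily near $\bar s$.
- **(T2) Index theorem [19].** A locally Lipschitz field has degree $\pm1$ on a closed ball if its only zero in the ball is an interior asymptotically stable equilibrium. The same holds if all its solutions eventually stay in a compact subset of the interior.
- **(T3) Continuation [20].** Let $F^\theta(s)$ be a field that is continuous on $[0,1]\times B$, where $B$ is a closed ball. Suppose that it has no zero with $s\in\partial B$ and that $F^0$ has nonzero degree. Then its zero set contains a continuum meeting both $\theta=0$ and $\theta=1$.

Call a closed-loop state *balanced* if it is a zero of a convex combination of the closed-loop fields of LFF graphs. We will construct a balanced state with $e\ne0$.

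The leader placement in (L) or (G) and the copy $p^\circ$ that it selects are called *nominal*. For a follower $k$ and two neighbor pairs $\mathcal N,\mathcal N'$, put
$$F^\theta=(1-\theta)F_k^{\mathcal N}+\theta F_k^{\mathcal N'}.$$
We regard this as a field in $s_k$, with the neighbor positions as constant inputs.

**Lemma 2** (Equilibria of one follower). *Suppose that (1) is stabilizing under LFF switching. Then there are closed balls $B_k$ and $\delta>0$ with the following properties.*

*(a) Every balanced state with all $s_k\in B_k$ and the leaders within $\delta$ of nominal has $e=0$.*

*(b) For inputs within $\delta$ of nominal, the zeros of $F^\theta$ in $[0,1]\times B_k$ contain a continuum meeting $\theta=0$ and $\theta=1$. The position $p_k$ at all such zeros tends uniformly to $p_k^\circ$ as the inputs tend to nominal.*

*(c) For inputs within $\delta$ of nominal, every zero of $F_k^{\{i,j\}}$ in $B_k$ satisfies (2).*

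*Proof:* Under (L), take the balls centered at $s_k^\circ$, and take them and $\delta$ so small that all states in (a) lie in $\mathcal U$. Under (G), take balls whose interiors contain the projections of the closure of the bounded set.

By (T1), applied with the leaders fixed, a balanced state is the limit of a solution that starts near it. This proves (a). It also shows that, for nominal leaders, a balanced state in $\prod_kB_k$ has every $s_k$ in the interior of $B_k$.

Consider the star graph, in which every follower senses $\{1,2\}$. For nominal leaders, each follower has an equilibrium in its ball, by assumption under (L) and by (T2) under (G). By (a), these equilibria are at the nominal positions.

Keep all followers except $k$ at these equilibria, and let $k$ sense $\mathcal N$ or $\mathcal N'$. Both graphs are LFF graphs, and the other agents stay at rest. Thus, for nominal inputs, a zero of $F^\theta$ in $B_k$ gives a balanced state. It is therefore interior and has $p_k=p_k^\circ$. Moreover, (T2) applies to $F^0$.

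By compactness, nearby inputs produce no zeros on $\partial B_k$, leave the degree unchanged, and produce only zeros with $p_k$ near $p_k^\circ$. Now (T3) gives (b), after decreasing $\delta$.

For (c), place the leaders on the copy of the target through $p_i$ and $p_j$. They are near nominal when the inputs are. By (b), every follower has an equilibrium in its ball for the star graph. By (a), these equilibria lie on that copy. Now let $k$ sense $\{i,j\}$ and put it at the given zero. The resulting state is an equilibrium for an LFF graph, so (a) puts $p_k$ on the same copy. Decreasing $\delta$ once more gives (c). ∎

Thus (2) is forced at equilibrium, whatever the law. By contrast, the continuum in (b) may have any shape. The next lemma handles this freedom. Put
$$h_j=\frac{1+\mathrm i}{16}\quad(1\le j\le16),\qquad h_j=\frac{1-\mathrm i}{16}\quad(17\le j\le32).$$

**Lemma 3** (Sums of continua). *Let $r>0$, and let $Z_1,\dots,Z_{32}\subset\mathbb C$ be continua, each containing $0$ and a point of modulus at least $r$. There are $\beta_j$ with $|\beta_j|=r$ such that, whenever*
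$$|g_j\beta_j-h_j|\le|h_j|/20\quad\text{for all }j,\tag{5}$$
*there exist $z_j\in Z_j$ with $|z_j|\le r$ and $\sum_jg_jz_j=1$.*

*Proof:* The open $\eta$-neighborhood of $Z_j$ is path connected. Join $0$ to the given point within it, and stop when the modulus first equals $r$. This gives a path $\gamma_j:[0,1]\to\mathbb C$ with $\gamma_j(0)=0$, $|\gamma_j|\le r$ and $|\gamma_j(1)|=r$. Along a sequence $\eta\to0$, all endpoints converge. Call their limits $\beta_j$.

Let $g$ satisfy (5). For small $\eta$ in the sequence, $|g_j\gamma_j(1)-h_j|\le|h_j|/10$. For $1\le m\le16$ and $16\lambda\in[m-1,m]$, define
$$X(\lambda)=\sum_{j<m}g_j\gamma_j(1)+g_m\gamma_m(16\lambda-m+1).$$
This function is continuous on $[0,1]$, and
$$|X(\lambda)-\lambda(1+\mathrm i)|\le\Big(\frac{15}{10}+\frac{21}{20}+1\Big)\frac{\sqrt2}{16}<\frac13 .$$
The other sixteen paths give $X'$ with $|X'(\lambda')-\lambda'(1-\mathrm i)|<1/3$.

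The map $(\lambda,\lambda')\mapsto\lambda(1+\mathrm i)+\lambda'(1-\mathrm i)$ takes $[0,1]^2$ onto a square with center $1$ and inradius $1/\sqrt2>2/3$. Hence $X(\lambda)+X'(\lambda')$ has nonzero winding number about $1$ along the boundary of $[0,1]^2$, and so takes the value $1$. This value has the form $\sum_jg_jz_j$ with $z_j$ on $\gamma_j$. Let $\eta\to0$ and pass to a convergent subsequence. ∎

Next we turn the triangle constraints into arithmetic operations. Keep the pivot at $p_o^\circ$. For distinct $c',c''\in\mathbb C$, define the *factor* and the *value* of an agent $k\ne o$ by
$$c_k=(p_k-p_o^\circ)\,q_k,\qquad z_k=\frac{c_k-c'}{c''-c'} .$$
Place the leaders on the copy through $p_o^\circ$ with factor $c'$. On any similar copy of the target, $c_k$ is an affine function of $q_k$. Therefore (2) becomes
$$\begin{aligned}
z_k&=0 &&\text{if }\mathcal N_k=\{1,2\},\\
z_k&=z_j &&\text{if }\mathcal N_k=\{o,j\},\\
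z_k&=\mu z_i+(1-\mu)z_j,\quad \mu=\frac{q_k-q_j}{q_i-q_j} &&\text{if }\mathcal N_k=\{i,j\}\not\ni o .
\end{aligned}\tag{6}$$
A triple $(i,j,k)$ thus acts as a *gate* with ratio $\mu$. Agents $i$ and $j$ each copy an available value or take the value zero, and $k$ combines the two. A *circuit* is an acyclic connection of disjoint gates.

**Lemma 4** (Circuits). *For every $\alpha$ there are $r\in(0,1/2]$ and an integer $N_1$ with the following property. Given $N_1$ disjoint $\alpha$-fat triples and $\beta_1,\dots,\beta_{32}$ of modulus $r$, some of the triples form a circuit that computes $\sum_jg_jz_j$ from 32 inputs, with $g$ satisfying (5).*

*Proof:* A gate whose second input is zero multiplies by its ratio. Reordering a triple changes $\mu$ into any of $1/\mu$, $1/(1-\mu)$ and $(\mu-1)/\mu$.

Suppose first that all triples have the same ratio $\mu$. The identities
$$\mu\frac z\mu+(1-\mu)\frac{z'}{1-\mu}=z+z',\qquad \mu\cdot\frac1{1-\mu}\cdot\frac{\mu-1}\mu=-1$$
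give addition and negation. Hence every linear form with coefficients in $\mathbb Z+\mu\mathbb Z$ is computed by a circuit.

By the law of sines, the ratios of $\alpha$-fat triples lie in the compact set
$$K=\{\mu:\ |\mu|\le1/\sin\alpha,\ |\operatorname{Im}\mu|\ge\sin^2\alpha\}.$$
For $\mu\in K$, every complex number is within $(1+|\mu|)/2\le1/\sin\alpha$ of $\mathbb Z+\mu\mathbb Z$. Put $\Lambda=50/\sin\alpha$ and $r=\sqrt2/(16\Lambda)$. Then $h_j/\beta_j$ has modulus $\Lambda$. It is within $\Lambda/50$ of a lattice point whose integer coordinates are bounded in terms of $\alpha$. A finite list of circuit layouts, depending only on $\alpha$, therefore suffices.

The coefficients of these layouts are uniformly continuous functions of the ratios of the individual triples in $K$. So there is $\eta>0$ such that they change by at most $\Lambda/50$ when each ratio differs from $\mu$ by at most $\eta$. If $N_1$ is large, the pigeonhole principle supplies enough triples whose ratios are pairwise within $\eta$. Then $|g_j-h_j/\beta_j|\le\Lambda/25$, which implies (5). ∎

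**Theorem 1.** *For every $\alpha\in(0,\pi/3)$ there is an integer $N(\alpha)$ with the following property. Let Assumption 1 hold, and let the target contain $N(\alpha)$ disjoint $\alpha$-fat triples for some pivot. Then no time-invariant law (1) is stabilizing under LFF switching.*

*Proof:* Take $N(\alpha)=2N_1+25$, and suppose that a stabilizing law exists. Reserve three triples for Step 1. Another 22 triples supply the 64 individual followers used in Step 2. The rest are used for two circuits.

The target admits only finitely many circuits, so all their values are bounded by one constant when the inputs have modulus at most $1/2$. By this bound and Lemma 2(b), we can choose $c'\ne c''$ so close to the nominal factor that all positions used below are within $\delta$ of nominal.

*Step 1 (two followers that can be misled).* In each of the three reserved triples $(a,b,b')$, put $b$ at factor $c'$ and $b'$ at factor $c''$. Let $a$ sense $\{o,b\}$ and $\{o,b'\}$ with equal weights. By Lemma 2(b), its averaged field has a zero in $B_a$. At this zero, $c_a$ is at distance at least $|c''-c'|/2$ from $c'$ or from $c''$.

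The same alternative holds for two of the three triples. If necessary, exchange the names of $c'$ and $c''$, and of $b$ and $b'$. We obtain triples $(a_1,b_1,b_1')$ and $(a_2,b_2,b_2')$ with
$$z_{b_l}=0,\qquad z_{b_l'}=1,\qquad |z_{a_l}|\ge1/2,\qquad l=1,2.\tag{7}$$
Only now do we place the leaders, on the copy with factor $c'$. Let $b_1$ and $b_2$ sense $\{1,2\}$, in agreement with (6). It remains to sustain the value $1$ at $b_1'$ and $b_2'$.

*Step 2 (reproducing the wrong value).* Take 32 unused followers, and let each mix the pairs $\{1,2\}$ and $\{o,a_1\}$. By Lemma 2(b) and (c), the values at the zeros of the $j$th follower contain a continuum $Z_j$ through $0$ and $z_{a_1}$.

By (7), Lemma 3 applies with the radius $r$ of Lemma 4. It gives numbers $\beta_j$, and Lemma 4 gives a circuit satisfying (5). Hence each of the 32 followers has a weight $\theta_j$ and a zero of its averaged field such that the circuit output is exactly $1$. Let $b_2'$ sense the pivot and the output agent of this circuit.

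Repeat the construction with new agents, leading from $a_2$ to $b_1'$. All remaining followers, including the pivot if it is a follower, sense $\{1,2\}$.

Each follower with a single neighbor pair has now been assigned a position satisfying (2). By Lemma 2(b) and (c), its field has a zero in its ball with precisely this position. We obtain a state $\bar s$ at which the averaged field of every follower vanishes.

*Step 3 (only LFF graphs are used).* Draw a graph at random as follows. With probability $1/2$, agent $a_1$ senses $\{o,b_1\}$ and $a_2$ senses $\{o,b_2'\}$. Otherwise, $a_1$ senses $\{o,b_1'\}$ and $a_2$ senses $\{o,b_2\}$. The 64 mixing followers choose their pairs independently, with their weights $\theta_j$.

Every directed cycle in the union of these graphs uses both $(a_1,b_1')$ and $(a_2,b_2')$. These two edges never occur together, so every graph drawn is an LFF graph.

The $k$th block of a closed-loop field depends on the graph only through $\mathcal N_k$. The expected field therefore vanishes at $\bar s$, and $\bar s$ is balanced. But $z_{b_1'}=1$, so $e_{b_1'}\ne0$. This contradicts Lemma 2(a). ∎

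**Remark 2.** The obstruction needs both a changing order and the absence of a dwell time. Consider the law
$$u_k=-\kappa\big(p_k-wp_i-(1-w)p_j\big),\qquad \mathcal N_k(t)=\{i,j\},\tag{8}$$
which is that of [5] with the angle-dependent gain replaced by $\kappa>0$. If all graphs share one order, the error system is triangular and converges under arbitrary switching. If a dwell time is known, a large $\kappa$ makes the transition between consecutive switches a contraction.

**Remark 3.** Theorem 1 concerns the family of all LFF graphs, with no limit on the sensing range. It does not cover adaptive laws that lack the controller-state properties in (L) and (G). The number $N(\alpha)$ is large, and we have not estimated it.

### 3.3 Formation Stabilization with a Common Clock

Fix $0<\tau\le T$ and put $R=n^3$. Time is divided into periods of length $P=(2R+1)T$. The first $2R$ windows of a period are called *rounds*. The only variable that follower $k$ carries from one period to the next is an estimate $\hat c_k$ of $c$. For the analysis, complex quantities are written in the global frame.

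Let $\bar p_k$ be the position at the start of a period, and put $\xi_k=(\bar p_k-p_k^\dagger,\ \hat c_k-c)$. Then
$$y_{kj}(\xi)=\bar p_j-\bar p_k-\hat c_k(p_j^*-p_k^*).$$

Each follower keeps a table $D_k$ of $M\le2n^2$ entries, set to zero at the start of the period:

- a complex entry $Y_\ell$ for every possible edge $\ell$, which stores its residual;
- an entry $W_\ell\ge0$ for every possible edge, which certifies that the edge was observed;
- an entry $S_j\ge0$ for every follower $j$, which is used to bound the error of $j$.

The *level* of follower $k$ is $\sigma_k=\max_\ell|Y_\ell|$, taken over its own table. Leaders have zero tables. Each round has three steps.

*Display.* With $t'$ the time since the start of the round, follower $k$ moves according to
$$p_k=\bar p_k+\sum_{a=1}^MD_{k,a}\sin(a\pi t'/T).\tag{9}$$
Nonnegative entries are displayed along its own real axis.

*Read.* Follower $k$ *hears* $j$ if it senses $j$ for a total time of at least $\tau$ in the round. While sensing $j$, it can form
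$$(p_j-p_k)+(p_k-\bar p_k)-\hat c_k(p_j^*-p_k^*)=y_{kj}(\xi)+\sum_{a=1}^MD_{j,a}\sin(a\pi t'/T),\tag{10}$$
using its commanded displacement for $p_k-\bar p_k$. For each agent heard, it recovers the coefficients by least squares. It takes moduli of the $S$- and $W$-entries.

This recovery is uniformly well conditioned. A nonzero combination of $1$ and the sines has finitely many zeros in $[0,T]$. So the infimum of its squared integral over sets of measure at least $\tau$ is positive. This infimum is continuous in the coefficients, and hence bounded below on their unit sphere.

*Update.* Follower $k$ merges its table with those heard. For $S$- and $W$-entries it takes maxima. For a $Y$-entry with candidates $v_1,v_2,\dots$, it takes
$$\frac{\sum_a|v_a|v_a}{\sum_a|v_a|},$$
or zero if all candidates vanish. This map is homogeneous of degree one and locally Lipschitz away from zero, so it is globally Lipschitz. The follower then sets $Y_{kj}=y_{kj}(\xi)$ for each $j$ heard, and does the following.

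- At the end of round $R$, it sets $S_k=\sigma_k$. We denote this number by $\bar\sigma_k$.
- In rounds $R+1,\dots,2R$, it raises $W_{kj}$ to $\sigma_k$ for each $j$ heard.

A *run* means these $2R$ rounds without disturbances, for any $\xi$ and any sequence of anchored graphs of heard edges. In a run, every entry $Y_\ell$ is either $0$ or $y_\ell(\xi)$. All entries are nondecreasing in modulus and bounded by $\max_\ell|y_\ell(\xi)|$.

A zero residual cannot be distinguished from a missing one, and a follower with level zero certifies no edges. The tables are nevertheless sufficient.

**Lemma 5** (Decoding). *If two runs, with errors $\xi$ and $\xi'$, end with tables $D_k$ and $D_k'$ at follower $k$, then*
$$\|\xi_k-\xi_k'\|\le4\Gamma^2\|D_k-D_k'\| .$$
*The two runs may have different graph sequences.*

*Proof: Step 1 (the level bounds the error).* In any run, let $K_m$ be the set of edges whose residuals have reached $m$, including residuals equal to zero. These sets only grow, and their total size is less than $n^3$. Hence one of the first $R$ rounds changes none of them.

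In that round, $K_m\supseteq K_j\cup\{(m,j)\}$ for every heard edge $(m,j)$. So $K_m$ contains all edges out of $\mathcal R_m$ in the graph of that round. By (4),
$$\|\xi_m\|\le\Gamma\bar\sigma_m\quad\text{for every follower }m.\tag{11}$$

*Step 2 (a round without change).* Put $\varepsilon=\|D_k-D_k'\|$. In the first run, call an agent *loud* if its current level exceeds $\varepsilon$, and *quiet* otherwise. Let $E_m$ be the set of edges with $W_\ell>\varepsilon$ in the table of $m$.

Loud agents stay loud, and the sets $E_m$ only grow. Fewer than $n^3$ changes are possible in total, so one of the last $R$ rounds has none. Fix this round and its graph. The absence of change has three consequences.

- A quiet follower has only quiet neighbors.
- Every edge out of a loud follower $m$ belongs to $E_m$.
- We have $E_m\subseteq E_k$ for all $m\in\mathcal R_k$.

*Step 3 (comparison).* If $k$ is quiet, then $\bar\sigma_k\le\varepsilon$. Comparing the entries $S_k$ gives $\bar\sigma_k'\le2\varepsilon$, and (11) gives $\|\xi_k-\xi_k'\|\le3\Gamma\varepsilon$.

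Suppose that $k$ is loud. Let $(m,j)$ be an edge with $m\in\mathcal R_k$ loud. Then $W_{mj}>\varepsilon$ in $D_k$, and therefore $W_{mj}>0$ in $D_k'$.

In any run, a table with $W_{mj}>0$ also contains the true residual of $(m,j)$. If $j$ is a follower, it contains $S_j=\bar\sigma_j$ as well. Indeed, both facts hold when $m$ sets $W_{mj}$, and merging preserves them. Hence
$$|y_{mj}(\xi-\xi')|\le\varepsilon .$$
If $j$ is a quiet follower, we also get $\bar\sigma_j\le\varepsilon$ and $\bar\sigma_j'\le2\varepsilon$, so $\|\xi_j-\xi_j'\|\le3\Gamma\varepsilon$ by (11). This last bound is trivial for leaders.

Define $\zeta_m=\xi_m-\xi_m'$ for loud $m\in\mathcal R_k$, and $\zeta_m=0$ for all other agents. On edges out of quiet members of $\mathcal R_k$, we have $y_{mj}(\zeta)=0$. On edges out of loud members, $|y_{mj}(\zeta)|\le(1+3\Gamma)\varepsilon$. Now (4) gives $\|\zeta_k\|\le4\Gamma^2\varepsilon$. ∎

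By Lemma 5, the map $D_k\mapsto\xi_k$ is well defined and Lipschitz on the final tables of all runs. A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space [21]. Extend each real component, and call the resulting map $\Phi_k$.

*Correction.* In the last window of the period, follower $k$ computes $(\hat e_k,\hat d_k)=\Phi_k(D_k)$ and applies
$$u_k=-\hat e_k/T .\tag{12}$$
At the end of this window it replaces $\hat c_k$ by $\hat c_k-\hat d_k$.

**Theorem 2.** *Let Assumption 1 hold and let $0<\tau\le T$. The law (9)–(12) depends only on $p^*$, $\tau$ and $T$, and can be implemented in the local frames. For every $(\tau,T)$-anchored signal, all initial follower positions and all initial estimates, the following statements hold.*

*(i) Every follower is at rest at $p_k^\dagger$ for $t\ge P=(2n^3+1)T$.*

*(ii) If the position measurements and the follower velocities have errors of modulus at most $\nu\ge0$, then*
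$$\|e(t)\|\le C\big(\|\xi(0)\|+\nu\big)\quad(t\le P),\qquad \|e(t)\|\le C\nu\quad(t\ge P),$$
*where $C$ depends only on $p^*$, $\tau$ and $T$.*

*With $\tau=T/n^3$, these conclusions hold for every LFF signal.*

*Proof:* A displayed $Y$-entry is a physical displacement, so each observer reads it in its own frame. Its merging rule commutes with rotations, and the other entries are read as lengths. The table of $k$ in its own frame is therefore the table of a run in which $\xi$ is multiplied by a unit complex number. Thus $\Phi_k$ returns $\xi_k$ in that frame.

Without disturbances, Lemma 5 makes the correction exact, so $\xi=0$ at time $P$. All later tables vanish, and $\Phi_k(0)=0$. This proves (i).

With disturbances, each position deviates from its commanded value by at most $P\nu$ within a period. Hence (10) holds up to an error of order $\nu$. By the uniform conditioning, the recovered coefficients have errors of the same order.

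All updates are Lipschitz. Induction over the rounds shows that the final tables differ by $O(\nu)$ from those of the undisturbed run with the same $\xi$ and graphs. Since $\Phi_k$ is Lipschitz, the period ends with $\|\xi\|=O(\nu)$, whatever $\xi$ was at its start. All displacements within the period are $O(\|\xi\|+\nu)$. Applying these bounds to each period proves (ii). The last assertion follows from Lemma 1(ii). ∎

**Remark 4.** The constant $C$ may be very large. Speed limits and collisions are not considered.

### 3.4 Necessity of the Graph Condition

Consider any deterministic causal law in which a follower uses only the time, its memory, its neighbor set and its relative measurements. The law may be discontinuous. We require unique solutions for each subsystem consisting of $\mathcal R_k$ and the leaders. Fix the local frames. The law *solves Problem 2* for a signal if it has the following two properties under that signal.

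- *Rest.* For each $c\ne0$ there are memory states $x_k(c)$ such that, starting at any time from an exact copy with factor $c$ and these memories, no follower moves.
- *Uniform convergence.* For each initial state, $e(t_0+t)\to0$ as $t\to\infty$, uniformly in the initial time $t_0\ge0$.

**Theorem 3.** *Let Assumption 1 hold, and let the signal be piecewise constant with dwell time $\tau>0$. Some law solves Problem 2 if and only if the signal is $(\tau,T)$-anchored for some $T$.*

*Proof:* For sufficiency, use the law of Theorem 2. Its rest state has $\hat c_k=c$ and all other stored quantities zero. From any initial state, everything except $\hat c_k$ is erased when the next period starts. Hence $e=0$ from time $t_0+2P$ onward.

For necessity, suppose that no such $T$ exists. Then there are arbitrarily long intervals $I$ for which $\mathcal G_\tau(I)$ is not anchored. Shorten each by $\tau$ at both ends. By the dwell time, every edge occurring in the shortened interval belongs to $\mathcal G_\tau(I)$. Since there are finitely many graphs, one nonanchored graph $\mathcal H$ contains $\mathcal G(t)$ throughout arbitrarily long intervals.

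Choose $k$ and $\xi$ with $\xi_k\ne0$ and $y_{mj}(\xi)=0$ on all edges of $\mathcal H$ out of $\mathcal R_k$. We may assume that $e$ does not vanish identically on $\mathcal R_k$. Otherwise $d_k\ne0$, so $k$ has no neighbors and $e_k$ can be chosen freely. Scale $\xi$ so that every $c+d_m$ is nonzero.

At the beginning of one of these intervals, start each $m\in\mathcal R_k$ at $p_m^\dagger+e_m$ with memory $x_m(c+d_m)$. By (3), it observes exactly what it would observe in a resting copy with factor $c+d_m$. By the rest property and uniqueness, no member of $\mathcal R_k$ moves during the interval. One fixed initial state thus keeps a fixed nonzero error for arbitrarily long times, which contradicts uniform convergence. ∎

## 4. EXAMPLES

### 4.1 Divergence of the Linear Law

Take the rectangle $p^*=(0,\,4,\,4+\mathrm i,\,\mathrm i)$ and the law (8) with $\kappa=1$. Alternate between the following LFF graphs, keeping each for one time unit:
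$$\begin{aligned}
\mathcal N_3=\{1,2\},\ \mathcal N_4=\{2,3\}:&\qquad \dot e_3=-e_3,\quad \dot e_4=-e_4+(1+4\mathrm i)e_3,\\
\mathcal N_4=\{1,2\},\ \mathcal N_3=\{1,4\}:&\qquad \dot e_4=-e_4,\quad \dot e_3=-e_3+(1-4\mathrm i)e_4 .
\end{aligned}$$
The transition matrix over one cycle has trace $19\exp(-2)>2$, so the error grows exponentially from almost every initial condition. In this example a larger gain restores convergence. For the targets and signals of Theorem 1, no redesign within (1) achieves (L) or (G).

### 4.2 One Link at a Time

Let $\mathcal N_3=\{1,2,4\}$ and $\mathcal N_4=\{3\}$. This graph contains no LFF graph and is not 2-rooted. It is anchored for every target with distinct points: the equations of agent 3 give $\xi_3=0$ and $e_4=0$, and the equation of agent 4 then gives $d_4=0$.

Suppose that its four edges appear cyclically, one at a time, each for a duration $\tau$. The signal is $(\tau,4\tau)$-anchored, so Theorem 2 applies although no agent ever senses two neighbors at once.

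## 5. CONCLUSION

For planar targets with sufficiently many nondegenerate triples, arbitrarily fast changes of the LFF hierarchy rule out stabilization by locally Lipschitz time-invariant laws of any finite order. With a common clock and known window parameters, one law reaches any target with distinct points in finite time under every anchored signal. For signals with a dwell time, this condition is also necessary for uniform convergence with rest states. It remains open whether the obstruction holds for collinear or concyclic targets, how few agents it needs, and whether it persists when every follower senses three or more predecessors.
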